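\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Local Marginals Control the Wasserstein Distance\\ between Graphical Models}
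\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive graphical model is determined by its marginals on the factors, and adversarial training with local discriminators relies on a quantitative form of this fact.
For continuous Markov random fields and Wasserstein distances, the known form loses a square root.
We remove this loss.
For bounded-degree models on $[0,1]^d$ with Lipschitz potentials, we prove that $\W_1$ and $\W_2^2$ are at most a constant times the sum of their values on the factor marginals.
The constant is free of the dimension when one of the two models satisfies a dimension-free transport inequality, and for $\W_1$ it is always $O(\sqrt d)$.
Both inequalities fail for H\"older potentials of any order below one.
We then determine the minimax risk of learning such a model in $\W_2$ from $n$ samples, when its graph is unknown and its transport constant is bounded.
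For $s$-smooth factors of size $k\ge3$, the squared risk per coordinate is of order $\min\{1,\,n^{-2(s+1)/(2s+k)}+n^{-1}\log d\}$.
For pairwise models it is of order $\min\{1,\,n^{-1}\log(nd)\}$.
\end{abstract}

\bigskip
\noindent\textbf{Keywords:} Wasserstein distance, subadditivity, Markov random fields, minimax estimation, generative adversarial networks

\bigskip
\noindent\textbf{Mathematics Subject Classification:} 62G07, 62H22, 60E15, 49Q22

\section{Introduction}
\label{sec:intro}

Wasserstein distances are a standard loss for training and assessing generative models \cite{ACB17}.
Learning in these distances is slow in high dimension: for an $s$-smooth density on $[0,1]^d$ that is bounded away from zero, with $d\ge3$, the best possible error from $n$ samples is of order $n^{-(s+1)/(2s+d)}$ \cite{NWB22}.
Images, time series and spatial data are often modeled by densities that factorize over small groups of variables.
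A common way to use this structure is to compare the model with the data only on those groups, for instance through discriminators that see one patch at a time \cite{IZZE17,DDF21}.

This practice raises two questions.
If two graphical models are close in Wasserstein distance on every factor, are they comparably close as joint distributions?
And can a graphical model be learned in Wasserstein distance as fast as a single one of its factors?
For continuous variables on undirected graphs with cycles, earlier results lose a power of the error in both questions.
We answer both affirmatively for bounded-degree models with Lipschitz potentials, with explicit control of the dimension.

\subsection{Subadditivity of probability divergences}
\label{sec:background}

We identify a distribution on $[0,1]^d$ with its density.
For $B\subseteq[d]=\{1,\dots,d\}$, we write $x_B=(x_i)_{i\in B}$, and $p_B$ is the corresponding marginal of $p$.
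The Euclidean norm is $|\cdot|$, and $\norm{\cdot}_t$ is the $L^t$ norm for Lebesgue measure.
For $r\in\{1,2\}$, let
\[
    \W_r(p,q)=\inf\big\{(\E|X-Y|^r)^{1/r}: X\sim p,\ Y\sim q\big\}.
\]

\begin{defn}[Sparse graphical model]
\label{def:model}
A family $\cC$ of nonempty subsets of $[d]$, called \emph{factors}, is \emph{$(k,D)$-sparse} if each factor has at most $k$ elements and each vertex lies in at most $D$ factors.
The class $\cP(\cC,L)$ consists of the densities on $[0,1]^d$ of the form
\begin{equation}
\label{eq:model}
    p(x)\propto\exp\Big(\sum_{C\in\cC}u^C(x_C)\Big),\qquad\text{each $u^C$ being $L$-Lipschitz.}
\end{equation}
\end{defn}

The factors may be the cliques of a Markov random field.
They may also be the sets formed by a node and its parents in a Bayesian network.
Throughout, $K$ and $c$ are positive constants that depend only on $(k,D,L)$, and also on the smoothness $s$ once it is introduced.
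Their values may differ between occurrences, and $\asymp$ denotes equality up to such constants.

\begin{defn}[Transport inequality]
\label{def:transport}
For $r\in\{1,2\}$ and $\sigma\ge1$, a density $p$ satisfies $\mathrm T_r(\sigma)$ if
\[
    \W_r(\rho,p)\le\sigma\,\KL(\rho\|p)^{1/2}\qquad\text{for every density }\rho .
\]
\end{defn}

Clearly $\mathrm T_2(\sigma)$ implies $\mathrm T_1(\sigma)$.
By Pinsker's inequality, every density on the cube satisfies $\mathrm T_1(\sqrt d)$.

Ding, Daskalakis and Feizi \cite{DDF21} call a divergence \emph{linearly subadditive} if its value on two graphical models is at most a constant times the sum of its values on their local marginals.
They show that the constant cannot be one for $\W_2$.
They establish linear subadditivity of Wasserstein distances for Bayesian networks on finite spaces, with a constant that diverges as the spacing of the points tends to zero.
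For continuous Markov random fields, their Theorem~9 gives the following.

\begin{prop}[\cite{DDF21}]
\label{prop:known}
For $p,q\in\cP(\cC,L)$,
\begin{equation}
\label{eq:skl}
    \KL(q\|p)+\KL(p\|q)\le 2L\sum_{C\in\cC}\W_1(p_C,q_C).
\end{equation}
In particular, if $p$ satisfies $\mathrm T_1(\sigma)$, then
\begin{equation}
\label{eq:sqrt}
    \W_1(p,q)\le\sigma\Big(2L\sum_{C\in\cC}\W_1(p_C,q_C)\Big)^{1/2}.
\end{equation}
\end{prop}

\begin{proof}
The left side of \eqref{eq:skl} equals $\int(q-p)\log(q/p)$.
Up to a constant, $\log(q/p)$ is a sum of $2L$-Lipschitz functions of the blocks $x_C$.
\end{proof}

The square root in \eqref{eq:sqrt} halves the exponent of any statistical rate passed through it.
It arises because the relative entropy is quadratic in the perturbation and does not register how far mass has to move.

\subsection{Roadmap: from local marginals to the joint distribution}
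\label{sec:roadmap}

Section~\ref{sec:models} collects elementary properties of the models and examples of the transport inequality.
Section~\ref{sec:main} contains the two main inequalities,
\begin{equation}
\label{eq:two}
    \W_1(p,q)\le K\sigma\sum_{C\in\cC}\W_1(p_C,q_C),
    \qquad
    \W_2^2(p,q)\le K\sigma^4\sum_{C\in\cC}\W_2^2(p_C,q_C).
\end{equation}
They hold when $p$ satisfies $\mathrm T_1(\sigma)$ and $\mathrm T_2(\sigma)$, respectively.
The model $q$ is an arbitrary member of $\cP(\cC,L)$.
No convexity is assumed, and the graph may have any treewidth and any volume growth.
We also show that the Lipschitz assumption is sharp on the H\"older scale, and that the constant for $\W_2$ can be exponential in $d$ if $\sigma$ is unrestricted.

Section~\ref{sec:gan} applies the first inequality to adversarial learning with local discriminators.
Section~\ref{sec:minimax} applies the second to estimation with an unknown graph.
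For bounded $\sigma$, it gives upper and lower bounds on the $\W_2$ risk that match up to constants in both $n$ and $d$.
The proofs of the theorems are in the appendices.

\subsection{Related work}
\label{sec:related}

Daskalakis and Pan \cite{DP17} proved that the squared Hellinger distance is subadditive on Bayesian networks.
The work \cite{DDF21}, which is the closest to ours, extends this to other divergences and connects it with adversarial training.
The use of the log-density ratio as a discriminator, as in Proposition~\ref{prop:known}, also underlies the restricted approximability of Bai, Ma and Risteski \cite{BMR19}.

In total variation, the effect of a factorization on estimation is understood for fixed $d$.
Vandermeulen, Tai and Aragam \cite{VTA24} identify the exponent $1/(2+k)$ for Lipschitz Markov random fields with cliques of size $k$.
Kwon, Kim, Ohn and Chae \cite{KKOC25} attain the exponent $s/(2s+k)$ with diffusion models.
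These exponents carry over to $\W_1$, but they fall short of the exponent $(s+1)/(2s+k)$ that Niles-Weed and Berthet \cite{NWB22} obtain for a single factor of size $k\ge3$.

Bartl and Eckstein \cite{BE25} prove Wasserstein rates for a known directed acyclic graph under continuity conditions on the transition kernels.
Their rates depend on the dimension of a node together with its parents.
They allow singular distributions, which we do not.
However, writing an undirected model as a directed one generally needs parent sets as large as the treewidth.
For a pairwise model on a square grid, the treewidth is of order $\sqrt d$ while $k=2$.

Several of our tools are classical.
Projections onto sums of low-dimensional functions are studied in functional ANOVA \cite{Sto94} and in backfitting \cite{MLN99}.
Building a transport map from the gradient of the solution of a Poisson equation is a familiar device; see \cite{AST19}.
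Our estimator for one marginal follows the multiscale approach of \cite{NWB22}, combined with the mean estimator of Lugosi and Mendelson \cite{LM19}.

\section{Sparse graphical models and transport inequalities}
\label{sec:models}

\subsection{Local bounds and additive functions}
\label{sec:local}

Let $\cN(i)$ consist of $i$ and all vertices that share a factor with it, and let $\cN(B)=\bigcup_{i\in B}\cN(i)$.
Then $|\cN(i)|\le kD$.

A positive density $\mu$ has \emph{$\Gamma$-bounded ratios} if $\mu(x)\le\Gamma\mu(x')$ whenever $x$ and $x'$ differ in one coordinate.
In that case,
\begin{equation}
\label{eq:energy}
    \Gamma^{-|B|}\le\mu(x_B\mid x_{B'})\le\Gamma^{|B|}\qquad\text{for all disjoint }B,B'\subseteq[d].
\end{equation}
For $B'=B^c$, this follows by changing one coordinate at a time.
The general case, including $B'=\emptyset$, follows by averaging.
Each $p\in\cP(\cC,L)$ satisfies $|\partial_i\log p|\le DL$, so it has $e^{DL}$-bounded ratios.

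Let $\Av_i$ be integration in $x_i$ against Lebesgue measure, and let $\Av_B=\prod_{i\in B}\Av_i$.
The \emph{ANOVA components} of a function $f$ are
\[
    f_{[S]}=\Av_{S^c}\prod_{i\in S}(I-\Av_i)f,\qquad\text{so that}\qquad f=\sum_{S\subseteq[d]}f_{[S]}.
\]
The component $f_{[S]}$ depends only on $x_S$ and integrates to zero in each of these variables.
Let $\cS$ be the family of nonempty subsets of factors.
Each vertex lies in at most $2^kD$ members of $\cS$.
A function is \emph{additive} if it is a constant plus a sum of square-integrable functions of the blocks $x_C$, $C\in\cC$.
Equivalently, it is square integrable and $f_{[S]}=0$ for all $S\notin\cS\cup\{\emptyset\}$.

To avoid boundary terms, we sometimes extend functions on the cube to the torus $\T^d=(\R/2\mathbb Z)^d$ by even reflection in each variable.
The torus carries normalized Lebesgue measure, so the extension preserves integrals and Lipschitz constants.
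The notions above apply on $\T^d$ without change.

Finally, for a function $h$ on a cube with $\int h=0$, define the Hilbert norm
\[
    \norm{h}_{-1}=\sup\Big\{\int Gh:\ \norm{\nabla G}_2\le1\Big\}.
\]
If two densities $\mu,\mu'$ on a cube take values in $[m_0,m_1]$, then
$m_1^{-1/2}\norm{\mu-\mu'}_{-1}\le\W_2(\mu,\mu')\le m_0^{-1/2}\norm{\mu-\mu'}_{-1}$;
see \cite{Loe06,Pey18} and \cite[Section~5.5.2]{San15}.
Together with \eqref{eq:energy}, this gives
\begin{equation}
\label{eq:H-1}
    \W_2(p_B,q_B)\asymp\norm{p_B-q_B}_{-1}\qquad\text{for }p,q\in\cP(\cC,L),\quad |B|\le k .
\end{equation}

\subsection{Examples}
\label{sec:examples}

The logarithmic Sobolev inequality $\mathrm{Ent}_p(h^2)\le\sigma^2\E_p|\nabla h|^2$ implies $\mathrm T_2(\sigma)$ \cite{OV00,BGL01}.
It is stable under products.
If the density is multiplied by a function whose largest and smallest values have ratio $\Gamma$, then $\sigma^2$ grows by at most the factor $\Gamma$ \cite[Chapter~5]{BGL14}.

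\begin{exmp}[Bounded perturbations]
\label{ex:product}
The uniform law on $[0,1]$ is a $(2\pi)^{-1/2}$-Lipschitz image of the standard Gaussian law.
It therefore satisfies the logarithmic Sobolev inequality with constant $1/\pi$.
Hence any product of block densities with values in $[\frac12,\frac32]$ satisfies $\mathrm T_2(1)$.
In the same way, every $p\in\cP(\cC,L)$ satisfies $\mathrm T_2(e^{Kd})$.
\end{exmp}

\begin{exmp}[Dimension-free constants]
If $-\log p$ is $m$-strongly convex, then $\mathrm T_2(\sigma)$ holds with $\sigma^2=\max\{1,2/m\}$, whatever the graph.
For nonconvex models, dimension-free constants follow from weak dependence conditions \cite{Mar04}, and on lattices from Dobrushin--Shlosman mixing \cite{SZ92}.
\end{exmp}

\section{Subadditivity of Wasserstein distances}
\label{sec:main}

In this section, $\cC$ is any $(k,D)$-sparse family.

\subsection{The 1-Wasserstein distance}

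\begin{thm}
\label{thm:W1}
Let $p,q\in\cP(\cC,L)$, and suppose that $p$ satisfies $\mathrm T_1(\sigma)$. Then
\[
    \W_1(p,q)\le K\sigma\sum_{C\in\cC}\W_1(p_C,q_C).
\]
In particular, the inequality holds with $\sigma=\sqrt d$ for all $p,q\in\cP(\cC,L)$.
\end{thm}

The proof, in Appendix~\ref{app:W1}, replaces a Lipschitz test function by an additive one that separates $p$ and $q$ by exactly the same amount.
We write $q-p=w\log(q/p)$, where $w$ is the logarithmic mean of $p$ and $q$.
Since $\log(q/p)$ is additive, the replacement is the orthogonal projection in $L^2(w)$ onto the additive functions.
The next lemma, proved in Appendix~\ref{app:proj}, shows that the components of this projection are again Lipschitz.

\begin{lem}
\label{lem:proj}
Let $\mu$ be a density on $\T^d$ such that $\log\mu$ is $DL$-Lipschitz in each coordinate.
Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto the space $\cF$ of additive functions.
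If $\phi$ is $1$-Lipschitz, then for each $S\in\cS$ the component $(\Pi\phi)_{[S]}$ has a version with Lipschitz constant at most $K(1+\norm{\phi}_{L^2(\mu)})$.
\end{lem}

\subsection{The 2-Wasserstein distance}

If each factor contributes an error $\varepsilon$, Theorem~\ref{thm:W1} bounds the joint error by a multiple of $d\varepsilon$.
For product measures the Euclidean error is at most of order $\sqrt d\,\varepsilon$.
The next theorem recovers this scaling.

\begin{thm}
\label{thm:W2}
Let $r\in\{1,2\}$ and $p,q\in\cP(\cC,L)$, and suppose that $p$ satisfies $\mathrm T_r(\sigma)$. Then
\[
    \W_r^2(p,q)\le K\sigma^4\sum_{C\in\cC}\W_2^2(p_C,q_C).
\]
\end{thm}

\begin{rem}
Restricting an optimal coupling to each factor gives $\sum_C\W_2^2(p_C,q_C)\le D\,\W_2^2(p,q)$.
Under $\mathrm T_2(\sigma)$ with bounded $\sigma$, the joint and local losses are thus equivalent up to constants that do not depend on $d$.
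\end{rem}

The proof is in Appendix~\ref{app:W2}.
It solves $\lambda g-\Delta g=\log(q/p)$ up to a constant.
This is the resolvent form of the Stein equation of the uniform law, and its solution is additive.
The term $\Delta g$ carries the fine oscillations of the density ratio, and we remove it by moving mass along $\nabla g$.
The density that remains is compared with $p$ in relative entropy.

The errors of this change of variables are controlled by two lemmas, proved in Appendices~\ref{app:res} and~\ref{app:sums}.
The last bound in the first lemma makes the terms that are quadratic in $\nabla^2g$ no larger than the terms that are linear in $\nabla g$.

\begin{lem}
\label{lem:res}
Let $f$ be a $K$-Lipschitz function on $\T^j$ with $j\le k$, and let $\lambda\ge1$.
Then $g=\int_0^\infty e^{-\lambda t}e^{t\Delta}f\dd t$ is of class $C^2$, solves $\lambda g-\Delta g=f$, and satisfies
\[
    \norm{\nabla^2g}_\infty\le K\lambda^{-1/2},\qquad \norm{\nabla^2g}_4^2\le K\norm{\nabla g}_2 ,
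\]
with constants that do not depend on $\lambda$.
\end{lem}

\begin{lem}
\label{lem:sums}
Let $p\in\cP(\cC,L)$ satisfy $\mathrm T_1(\sigma)$, and let $\rho$ have $K$-bounded ratios.
Let $(\phi_j)$ be finitely many bounded measurable functions, where $\phi_j$ depends only on $x_{B_j}$ and $1\le|B_j|\le b$.
If each vertex lies in $B_j$ for at most $M$ indices $j$, then
\[
    \Big|\sum_j(\E_\rho-\E_p)\phi_j\Big|\le K^b\sqrt M\,\sigma\,\KL(\rho\|p)^{1/2}\Big(\sum_j\norm{\phi_j}_2^2\Big)^{1/2}.
\]
\end{lem}

\subsection{Sharpness of the assumptions}

\begin{prop}
\label{prop:sharp}
\textup{(1)} Let $0<\alpha<1$, $d=3$ and $\cC=\{\{1,2\},\{2,3\}\}$, and let $p$ be uniform.
There are densities $q^N$ that factorize over $\cC$, with potentials of uniformly bounded $\alpha$-H\"older norm, such that
\[
    \W_1(p,q^N)\Big/\sum_{C\in\cC}\W_2(p_C,q^N_C)\longrightarrow\infty .
\]
\textup{(2)} There is an absolute constant $L$ such that, for infinitely many $d$, some $(2,3)$-sparse family $\cC$ and some $p,q\in\cP(\cC,L)$ satisfy
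\[
    \W_2^2(p,q)\ge c\,e^{d}\sum_{C\in\cC}\W_2^2(p_C,q_C)>0 .
\]
\end{prop}

Both constructions are in Appendix~\ref{app:sharp}.
By part (1), neither theorem extends to H\"older potentials of order below one, even on a chain of three variables.
Part (2) is a low-temperature ferromagnet.
It shows that Theorem~\ref{thm:W2} with $r=2$ needs a hypothesis beyond sparsity and smoothness.

\section{Application I: adversarial learning with local discriminators}
\label{sec:gan}

Suppose that $\cC$ is known and that we observe $n$ independent samples from $p\in\cP(\cC,L)$.
Let $p^n_C$ be the empirical distribution of the block $x_C$.
The model-based Wasserstein GAN of \cite{DDF21} uses one $1$-Lipschitz discriminator for each factor.
By Kantorovich duality, its objective is
\[
    \widehat{\mathcal L}(q)=\sum_{C\in\cC}\W_1(q_C,p^n_C).
\]
Let $\mathcal G\subseteq\cP(\cC,L)$ be a class of generator distributions, and let $\widehat q\in\mathcal G$ minimize $\widehat{\mathcal L}$ over $\mathcal G$ up to an error $\varepsilon_{\rm opt}$.

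\begin{cor}
\label{cor:gan}
If $k\ge3$ and $p$ satisfies $\mathrm T_1(\sigma)$, then
\[
    \E\,\W_1(p,\widehat q)\le K\sigma\Big(d\,n^{-1/k}+\inf_{q\in\mathcal G}\sum_{C\in\cC}\W_1(p_C,q_C)+\varepsilon_{\rm opt}\Big).
\]
\end{cor}

\begin{proof}
For each $q\in\mathcal G$, the triangle inequality gives
\[
    \sum_C\W_1(p_C,\widehat q_C)\le\widehat{\mathcal L}(\widehat q)+\widehat{\mathcal L}(p)\le\sum_C\W_1(p_C,q_C)+2\widehat{\mathcal L}(p)+\varepsilon_{\rm opt}.
\]
We have $|\cC|\le Dd$, and $\E\,\W_1(p_C,p_C^n)\le Kn^{-1/k}$ by \cite{FG15}.
Now apply Theorem~\ref{thm:W1}.
\end{proof}

With \eqref{eq:sqrt} in place of Theorem~\ref{thm:W1}, this argument gives only $n^{-1/(2k)}$, and the approximation and optimization errors also appear under a square root.

\section{Application II: minimax estimation with an unknown graph}
\label{sec:minimax}

\subsection{The model class}

Fix $k\ge2$, $D\ge1$, $L>0$ and $s\ge1$, and put $\ell=\lceil s\rceil-1$.
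Let $\norm{u}_{C^s}$ be the sum of the sup norms of the derivatives of $u$ of order at most $\ell$ and of the $(s-\ell)$-H\"older seminorms of those of order $\ell$.
This norm dominates the Lipschitz constant.

Let $\cM_r(\sigma)$ be the set of densities that satisfy $\mathrm T_r(\sigma)$ and have the form \eqref{eq:model} for \emph{some} $(k,D)$-sparse family, with $\norm{u^C}_{C^s}\le L$ for all factors.
There is no lower bound on the strength of the interactions, so the graph need not be recoverable from the data.
For $n\ge2$ and $d\ge k$, define
\[
    \varepsilon_n^2=\begin{cases}n^{-1}\log n,&k=2,\\ n^{-2(s+1)/(2s+k)},&k\ge3,\end{cases}
    \qquad\qquad
    \varepsilon_{n,d}^2=\min\Big\{1,\ \varepsilon_n^2+\frac{\log d}{n}\Big\}.
\]

\subsection{Matching local marginals}
\label{sec:estimator}

Let $\mathcal V_j$ be the space of functions on $[0,1]^k$ that are polynomials of degree at most $\lceil s\rceil$ on each dyadic cube of side $2^{-j}$.
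Let $\mathsf P_j$ be the $L^2$ projection onto $\mathcal V_j$, and let $\mathsf P_j(x,y)$ be its kernel.
Set $J=\lceil(\log_2n)/(2s+k)\rceil$.

We use the following result of Lugosi and Mendelson \cite{LM19}.
There is an absolute constant $K_0$ with this property.
For $\delta\in(0,1)$ and $n\ge K_0\log(2/\delta)$, there is an estimator of the mean of a random vector in a Euclidean space, based on $n$ independent copies, whose error is at most
\begin{equation}
\label{eq:LM}
    K_0\Big(\frac{\tr\Sigma+\norm{\Sigma}_{\rm op}\log(2/\delta)}{n}\Big)^{1/2}
\end{equation}
with probability at least $1-\delta$.
Here $\Sigma$ is the covariance matrix, which the estimator does not need to know.

Given samples $X^{(1)},\dots,X^{(n)}$, put $\delta=1/(nd^k)$.
If $n<K_0\log(2/\delta)$, return the uniform density.
Otherwise proceed in two steps.
\begin{enumerate}
\item For each $B\subseteq[d]$ with $|B|=k$, apply the mean estimator to the vectors $\mathsf P_J(X^{(l)}_B,\cdot)-1$, $l\le n$, in the Euclidean space $\{h\in\mathcal V_J:\int h=0\}$ with norm $\norm{\cdot}_{-1}$.
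Add $1$ to the result and call it $\widetilde p^B$.
\item Over the union of $\cP(\cC,L)$ for all $(k,D)$-sparse $\cC$, choose $\widehat q$ that minimizes $\max_{|B|=k}\norm{q_B-\widetilde p^B}_{-1}$ up to an error $1/n$.
\end{enumerate}
The union in the second step is totally bounded in the sup norm.
Thus $\widehat q$ can be selected from a fixed finite net, and it is measurable.
The estimator uses neither the true graph nor $\sigma$.

\subsection{Minimax rates}

\begin{thm}
\label{thm:minimax}
Let $n\ge2$, $d\ge k\ge2$, $\sigma\ge1$ and $r\in\{1,2\}$.

\noindent\textup{(1)} The estimator above satisfies
\[
    \sup_{p\in\cM_r(\sigma)}\E\,\W_r^2(\widehat q,p)\le K\sigma^4\,d\,\varepsilon_{n,d}^2 .
\]
\textup{(2)} If $r=2$ or $k\ge3$, then every estimator $\widehat p$ satisfies
\[
    \sup_{p\in\cM_r(\sigma)}\E\,\W_r^2(\widehat p,p)\ge c\,d\,\varepsilon_{n,d}^2 .
\]
\end{thm}

See Appendix~\ref{app:minimax} for the proof.

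\begin{rem}
For bounded $\sigma$, the squared error per coordinate is that of a single factor, plus $n^{-1}\log d$ for not knowing the graph.
A sample size logarithmic in $d$ therefore suffices for any fixed accuracy per coordinate.
For pairwise models with Lipschitz potentials, the dependence of the error on $n$ is $(n^{-1}\log n)^{1/2}$, whereas total variation bounds give $n^{-1/4}$.
\end{rem}

\begin{rem}
The transport inequality affects only the dependence on $d$.
The classes $\cM_1(\sqrt d)$ and $\cM_2(e^{Kd})$ contain all sparse models with $\norm{u^C}_{C^s}\le L$.
So for fixed $d$, the minimax rate in $\W_2$ over all these models is $\varepsilon_n$.
Moreover, each of them satisfies $\E\,\W_1(\widehat q,p)\le Kd^{3/2}\varepsilon_{n,d}$, including models with several phases.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

For sparse graphical models with Lipschitz potentials, Wasserstein errors on the factors control the joint Wasserstein error linearly.
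Local discriminators therefore lose nothing in the rate, and a model with an unknown graph can be learned at the rate of one factor, up to a term $n^{-1}\log d$ in the squared error.

Some questions remain.
The estimator of Section~\ref{sec:estimator} searches over graphs and potentials, and we do not know whether its rate can be attained in polynomial time.
We have not determined the best powers of $\sigma$, or the exact logarithmic factor for $\W_1$ when $k=2$.
For potentials of smoothness below one, Proposition~\ref{prop:sharp} shows that a different argument is needed.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:W1}}
\label{app:W1}

\begin{proof}
Put $\varepsilon=\sum_C\W_1(p_C,q_C)$.
If $\varepsilon>1$, the claim follows from \eqref{eq:sqrt}, so assume that $\varepsilon\le1$.
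Define
\[
    f=\log\frac qp,\qquad w=\int_0^1p^{1-t}q^t\dd t,\qquad Z=\int w,\qquad \mu=\frac wZ .
\]
The function $f$ is additive.
Since $\partial_t(p^{1-t}q^t)=fp^{1-t}q^t$, we have $q-p=Zf\mu$.
The density $\mu$ is a mixture of the densities $p^{(t)}\propto p^{1-t}q^t$, all of which belong to $\cP(\cC,L)$.
Hence $\log\mu$ is $DL$-Lipschitz in each coordinate.

Let $\phi$ be $1$-Lipschitz with $\E_p\phi=0$.
We first bound $\norm{\phi}_{L^2(\mu)}$.
The map $t\mapsto\E_{p^{(t)}}f$ is nondecreasing, because its derivative is a variance.
By \eqref{eq:skl},
\[
    \KL(p^{(t)}\|p)\le\KL(p^{(t)}\|p)+\KL(p\|p^{(t)})=t(\E_{p^{(t)}}-\E_p)f\le(\E_q-\E_p)f\le2L .
\]
By convexity, $\KL(\mu\|p)\le2L$.
The dual form of $\mathrm T_1(\sigma)$ is $\E_pe^{t\phi}\le e^{\sigma^2t^2/4}$ for all $t\in\R$ \cite{BG99}.
Averaging this over a centered Gaussian $t$ of variance $\sigma^{-2}$ gives $\E_pe^{\phi^2/(2\sigma^2)}\le\sqrt2$.
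The variational formula for relative entropy now yields
\[
    \E_\mu\phi^2\le2\sigma^2\big(\KL(\mu\|p)+\log\sqrt2\big)\le K\sigma^2 .
\]

Extend all functions to $\T^d$ by reflection, and let $u=\Pi\phi$ as in Lemma~\ref{lem:proj}.
Each reflection $x_i\mapsto-x_i$ preserves $\mu$, $\phi$ and $\cF$.
So $u$ is even in each variable, and integrals over the torus agree with integrals over the cube.
Since $f\in\cF$,
\[
    \int\phi\,(q-p)=Z\,\E_\mu[\phi f]=Z\,\E_\mu[uf]=\int u\,(q-p)=\sum_{S\in\cS}\int u_{[S]}\,(q_S-p_S).
\]
By Lemma~\ref{lem:proj}, each $u_{[S]}$ is $K\sigma$-Lipschitz.
Its term is thus at most $K\sigma\W_1(p_C,q_C)$ for any factor $C\supseteq S$.
A factor has at most $2^k$ subsets, so the sum is at most $K\sigma\varepsilon$.
Taking the supremum over $\phi$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:W2}}
\label{app:W2}

\begin{proof}
Let $u^C$ and $v^C$ be the potentials of $p$ and $q$, and put
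\[
    f=\log\frac qp,\qquad \omega^2=\sum_{C\in\cC}\W_2^2(p_C,q_C).
\]
We use a parameter $\lambda\ge\lambda_0$, where $\lambda_0\ge1$ is a sufficiently large constant depending only on $(k,D,L)$.
None of the constants below depends on $\lambda$.

\medskip\noindent\textbf{I. The resolvent equation.}
For $S\in\cS$, the component $f_{[S]}=\sum_{C\supseteq S}(v^C-u^C)_{[S]}$ is $2^{k+1}DL$-Lipschitz.
Extend it by reflection, let $g^S$ be the solution of $\lambda g^S-\Delta g^S=f_{[S]}$ from Lemma~\ref{lem:res}, and set $g=\sum_{S\in\cS}g^S$.
Then
\begin{equation}
\label{eq:resolvent}
    \lambda g-\Delta g=f-f_{[\emptyset]} .
\end{equation}
The heat semigroup commutes with reflections and with each $\Av_i$.
So $g^S$ is even and $2$-periodic in each variable of $S$, and it integrates to zero in each of them.

Suppose that $S\ne S'$ both contain $i$.
Some $j\ne i$ lies in exactly one of these sets, and integrating in $x_j$ shows that $\partial_ig^S$ and $\partial_ig^{S'}$ are orthogonal.
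Therefore
\begin{equation}
\label{eq:a}
    a^2:=\norm{\nabla g}_2^2=\sum_{S\in\cS}\norm{\nabla g^S}_2^2 .
\end{equation}

The function $\partial_ig$ depends only on $x_{\cN(i)}$.
The Hessian $H=\nabla^2g$ thus has $H_{ij}=0$ unless $j\in\cN(i)$, and $H_{ij}$ depends only on $x_{\cN(i)\cap\cN(j)}$.
By Lemma~\ref{lem:res}, $|H_{ij}|\le\eta:=K\lambda^{-1/2}$.
For $\lambda_0$ large, it follows that $\norm{H}_{\rm op}\le kD\eta\le\frac12$ everywhere.

\medskip\noindent\textbf{II. A change of variables.}
The map $\Phi(x)=x+\nabla g(x)$ is a $C^1$ diffeomorphism of $\R^d$.
Its component $\Phi_i$ is strictly increasing in $x_i$.
By evenness and periodicity, $\Phi_i(x)=x_i$ when $x_i\in\{0,1\}$.
Hence $\Phi_i(x)\in[0,1]$ exactly when $x_i\in[0,1]$, and $\Phi$ is a bijection of the cube.
Define
\[
    \rho=(q\circ\Phi)\det(I+H),\qquad \kappa=\KL(\rho\|p).
\]
Then $\rho$ is a probability density, and $\Phi$ pushes it forward to $q$.

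We check that $\rho$ has $K$-bounded ratios.
Let $x$ and $x'$ differ only in coordinate $i$.
Then $\Phi(x)$ and $\Phi(x')$ differ only on $\cN(i)$, so $\log q\circ\Phi$ changes by at most $kD^2L$.
The matrix $H(x)-H(x')$ is supported on $\cN(i)\times\cN(i)$ and has operator norm at most one.
Along the segment between the two Hessians we have $\norm{(I+H)^{-1}}_{\rm op}\le2$, so $\log\det(I+H)$ changes by at most $2kD$.

Applying \eqref{eq:energy} to each set $\cN(i)$ gives $\E_\rho|\nabla g|^2\asymp a^2$.
Taylor's formula gives $g\circ\Phi-g\ge\frac34|\nabla g|^2$.
Consequently, for a constant $c_1>0$,
\begin{equation}
\label{eq:move}
    \W_2(q,\rho)\le Ka,\qquad (\E_q-\E_\rho)g=\E_\rho[g\circ\Phi-g]\ge c_1a^2 .
\end{equation}

\medskip\noindent\textbf{III. The remainder.}
Expand $\log\det(I+H)$ in its uniformly convergent power series.
The first term is $\tr H=\Delta g$, and it cancels the Laplacian in \eqref{eq:resolvent}.
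We obtain
\begin{equation}
\label{eq:logratio}
    \log\frac\rho p=\text{const}+\lambda g+R,\qquad
    R=\sum_{C\in\cC}\big(v^C\circ\Phi_C-v^C\big)+\sum_{m\ge2}\frac{(-1)^{m+1}}{m}\tr(H^m).
\end{equation}
We claim that, for a constant $K_1$,
\begin{equation}
\label{eq:remainder}
    |(\E_\rho-\E_p)R|\le K_1\sigma a\sqrt\kappa .
\end{equation}

The function $v^C\circ\Phi_C-v^C$ depends only on $x_{\cN(C)}$, and its square is at most $L^2\sum_{i\in C}(\partial_ig)^2$.
The squared $L^2$ norms of these functions therefore sum to at most $L^2Da^2$.
The sets $\cN(C)$ have size at most $k^2D$, and each vertex lies in at most $kD^2$ of them.
By Lemma~\ref{lem:sums}, the first sum in $R$ contributes at most $K\sigma a\sqrt\kappa$.

For $m\ge2$, write $\tr(H^m)=\sum_\gamma\phi_\gamma$.
Here $\gamma=(i_1,\dots,i_m)$ ranges over the sequences with $i_{l+1}\in\cN(i_l)$ for $l\le m$, where $i_{m+1}=i_1$, and
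\[
    \phi_\gamma=H_{i_1i_2}H_{i_2i_3}\cdots H_{i_mi_1}.
\]
This function depends only on the coordinates in $B_\gamma=\bigcup_l\cN(i_l)$.
We have $|B_\gamma|\le mkD$, and each vertex lies in $B_\gamma$ for at most $m(kD)^m$ sequences $\gamma$.
Both of the first two entries of the product involve the index $i_2$.
H\"older's inequality and Lemma~\ref{lem:res} give
\[
    \norm{\phi_\gamma}_2\le\eta^{m-2}\norm{H_{i_1i_2}}_4\norm{H_{i_2i_3}}_4
    \le\eta^{m-2}\Big(\sum_{S\ni i_2}\norm{\nabla^2g^S}_4\Big)^2
    \le K\eta^{m-2}\sum_{S\ni i_2}\norm{\nabla g^S}_2 .
\]
At most $(kD)^{m-1}$ sequences have a given $i_2$.
By \eqref{eq:a}, it follows that
\[
    \sum_\gamma\norm{\phi_\gamma}_2^2\le K(kD)^{m-1}\eta^{2(m-2)}a^2 .
\]
Lemma~\ref{lem:sums}, with $b=mkD$ and $M=m(kD)^m$, now gives
\[
    |(\E_\rho-\E_p)\tr(H^m)|\le K_2^m\,\eta^{m-2}\,\sigma a\sqrt\kappa ,
\]
where $K_2$ depends on neither $m$ nor $\lambda$.
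Take $\lambda_0$ so large that $K_2\eta\le\frac12$.
Summing over $m\ge2$ proves \eqref{eq:remainder}.

\medskip\noindent\textbf{IV. The function $g$ separates $p$ from $q$.}
By \eqref{eq:logratio} and \eqref{eq:remainder},
\[
    \kappa\le\KL(\rho\|p)+\KL(p\|\rho)=(\E_\rho-\E_p)(\lambda g+R)
    \le\lambda(\E_\rho-\E_p)g+\frac\kappa2+\frac{K_1^2\sigma^2a^2}{2}.
\]
Choose $\lambda=\max\{\lambda_0,K_1^2\sigma^2/c_1\}$, so that $\lambda\le K\sigma^2$.
Combining the last display with \eqref{eq:move} gives
\begin{equation}
\label{eq:coercive}
    (\E_q-\E_p)g\ge\frac{c_1}{2}a^2+\frac{\kappa}{2\lambda}.
\end{equation}

\medskip\noindent\textbf{V. Comparison with the local marginals.}
For each $S\in\cS$, pick a factor $C(S)\supseteq S$.
Each factor is picked at most $2^k$ times.
By \eqref{eq:H-1}, the Cauchy--Schwarz inequality and \eqref{eq:a},
\[
    (\E_q-\E_p)g\le K\sum_{S\in\cS}\norm{\nabla g^S}_2\,\W_2(p_{C(S)},q_{C(S)})\le Ka\omega .
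\]
Together with \eqref{eq:coercive}, this gives first $a\le K\omega$ and then $\kappa\le K\lambda\omega^2\le K\sigma^2\omega^2$.
Finally, by \eqref{eq:move} and $\mathrm T_r(\sigma)$,
\[
    \W_r(p,q)\le\W_r(p,\rho)+\W_2(\rho,q)\le\sigma\sqrt\kappa+Ka\le K\sigma^2\omega .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
(1) For a positive integer $N$, let $a=\frac12N^{-\alpha}$ and
\[
    q^N(x)=\big(1+a\cos(\pi x_1)\cos(\pi Nx_2)\big)\big(1+a\cos(\pi x_3)\cos(\pi Nx_2)\big).
\]
This is a density, and the logarithms of its two factors have $\alpha$-H\"older norms bounded uniformly in $N$.

Under $q^N$, the variable $x_1$ is uniform.
The conditional distribution function of $x_2$ given $x_1$ is within $a/(\pi N)$ of the identity.
Applying it to $x_2$ transports $q^N_{\{1,2\}}$ to the uniform law.
The same holds for $\{2,3\}$, so $\W_2(p_C,q^N_C)\le a/(\pi N)$ for both factors.

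On the other hand, the $\pi$-Lipschitz function $\cos(\pi x_1)\cos(\pi x_3)$ has mean $0$ under $p$ and mean $a^2/8$ under $q^N$.
So $\W_1(p,q^N)\ge a^2/(8\pi)$.
The ratio in the statement is at least $aN/16$, which tends to infinity.

\medskip\noindent
(2) Take a family of $3$-regular expanders, that is, graphs whose second largest adjacency eigenvalue is at most $3(1-\gamma)$ for a fixed $\gamma\in(0,1)$.
Let $\cC$ be the edge set of such a graph on $d$ vertices, with $d$ large.
Put
\[
    y_i=2x_i-1,\qquad \bar y=\frac1d\sum_iy_i,\qquad U=\sum_{\{i,j\}\in\cC}y_iy_j,\qquad p\propto e^{\beta U}.
\]
The eigenvalue bound gives $U\le\frac{3d}2(1-\gamma(1-\bar y^2))$.
In particular, $U\le\frac{3d}{2}(1-\frac{3\gamma}4)$ when $|\bar y|\le\frac12$.
On the set where all $y_i\ge1-\gamma/8$, which has volume $(\gamma/16)^d$, we have $U\ge\frac{3d}2(1-\frac\gamma4)$.
For a large enough constant $\beta$, it follows that
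\[
    p(|\bar y|\le\tfrac12)\le(16/\gamma)^de^{-3\beta\gamma d/4}\le e^{-d}.
\]

The law $p$ is symmetric under $y\mapsto-y$.
Hence $\E_p[\bar y\mathbf 1_{\bar y>1/2}]\ge\frac18$, and some vertex $i$ satisfies $\E_p[y_i\mathbf 1_{\bar y>1/2}]\ge\frac18$.
Let $q=(1+16e^{-d}y_i)\,p$.
This is a density because $\E_py_i=0$.
Absorbing the new factor into an edge at $i$ shows that $p,q\in\cP(\cC,L)$ for an absolute constant $L$.
Moreover,
\[
    q(\bar y>\tfrac12)\ge p(\bar y>\tfrac12)+2e^{-d}\ge p(\bar y\ge-\tfrac12)+e^{-d}.
\]
Every coupling of $p$ and $q$ must therefore move mass at least $e^{-d}$ from $\{\bar y<-\frac12\}$ to $\{\bar y>\frac12\}$.
These sets are at distance at least $\sqrt d/2$, so $\W_2^2(p,q)\ge de^{-d}/4$.

For each edge, $|q_C-p_C|\le16e^{-d}p_C$.
By \eqref{eq:H-1} and the Poincar\'e inequality on the square, $\sum_C\W_2^2(p_C,q_C)\le Kde^{-2d}$.
This sum is positive because the marginals at $i$ differ.
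\end{proof}

\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:proj}}
\label{app:proj}

\begin{proof}
The space $\cF$ is closed in $L^2(\mathrm dx)$, since it is defined by the vanishing of certain ANOVA components.
The density $\mu$ is bounded above and away from zero, so $\cF$ is also closed in $L^2(\mu)$, and $\Pi$ is well defined.
For $T\in\cS\cup\{\emptyset\}$, let
\[
    \norm{\psi}_T=\operatorname*{ess\,sup}_{x_T}\ \E_\mu[\psi^2\mid x_T]^{1/2}.
\]
By the tower property, $\norm{\psi}_{T'}\le\norm{\psi}_T$ for $T'\subseteq T$.
The density $\mu$ has $e^{DL}$-bounded ratios.
So \eqref{eq:energy} gives
\begin{equation}
\label{eq:compare}
    \E_\mu[\psi^2\mid x_T]\asymp\int\psi(x)^2\,\mu_{B^c}(x_{B^c})\dd x_{T^c}
    \qquad\text{whenever }T\subseteq B\text{ and }|B|\le k^2D .
\end{equation}

\medskip\noindent\textbf{I. Pointwise bounds.}
We show that for all $\psi\in L^2(\mu)$ and $T\in\cS$,
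\begin{equation}
\label{eq:supbound}
    \norm{\Pi\psi}_T\le K\norm{\psi}_T,\qquad \norm{(\Pi\psi)_{[T]}}_\infty\le K\norm{\psi}_T .
\end{equation}
Put $u=\Pi\psi$.
The first bound holds for $T=\emptyset$ because $\Pi$ is an orthogonal projection.
We argue by induction on $|T|\le k$.
For nonempty $T$, define
\[
    u^T=\prod_{i\in T}(I-\Av_i)u=\sum_{S\in\cS,\ S\supseteq T}u_{[S]},
    \qquad\text{so that}\qquad
    u^T-u=\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|}\Av_{T'}u .
\]
By Jensen's inequality and two uses of \eqref{eq:compare} with $B=T$,
\[
    \E_\mu[(\Av_{T'}u)^2\mid x_T]\le K\int u^2\,\mu_{T^c}(x_{T^c})\dd x_{T'}\dd x_{T^c}\le K\,\E_\mu[u^2\mid x_{T\setminus T'}].
\]
The induction hypothesis therefore gives $\norm{u^T-u}_T\le K\norm{\psi}_T$.

Every set $S$ in the expansion of $u^T$ contains $T$.
Hence $\chi(x_T)u^T\in\cF$ for each bounded measurable $\chi$.
Since $\psi-u$ is orthogonal to $\cF$, it follows that $\E_\mu[(\psi-u)u^T\mid x_T]=0$.
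Equivalently,
\[
    \E_\mu[(u^T)^2\mid x_T]=\E_\mu[(\psi+u^T-u)\,u^T\mid x_T].
\]
The conditional Cauchy--Schwarz inequality yields
\[
    \norm{u^T}_T\le\norm{\psi}_T+\norm{u^T-u}_T\le K\norm{\psi}_T .
\]
The first bound in \eqref{eq:supbound} follows from the triangle inequality, which closes the induction.

For the second bound, note that $u_{[T]}=\Av_{T^c}u^T$ and that $u^T$ depends only on $x_{\cN(T)}$.
Jensen's inequality and \eqref{eq:compare} with $B=\cN(T)$ give, for almost every $x_T$,
\[
    u_{[T]}(x_T)^2\le\int(u^T)^2\dd x_{\cN(T)\setminus T}\le K\norm{u^T}_T^2\le K\norm{\psi}_T^2 .
\]

\medskip\noindent\textbf{II. Translations.}
Now let $u=\Pi\phi$ and fix $S\in\cS$.
Changing $x_S$ changes $\phi$ by at most $\sqrt k$.
So \eqref{eq:compare} with $B=S$ gives
\[
    \norm{\phi}_S\le K(1+\norm{\phi}_{L^2(\mu)}).
\]
Let $\tau\psi(x)=\psi(x+te_j)$, where $j\in[d]$ and $|t|\le1$.
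Then $|\tau\mu/\mu-1|\le K|t|$ and $\tau\mu\asymp\mu$.
In particular, $\norm{\tau\psi}_S\le K\norm{\psi}_S$ for every $\psi$.

The space $\cF$ is invariant under translations.
For each $v\in\cF$, we thus have both
\[
    \int(\phi-u)\,v\,\mu=0\qquad\text{and}\qquad\int(\tau\phi-\tau u)\,v\,\tau\mu=0 .
\]
These two identities give $\int(\tau u-u)v\mu=\int\psi v\mu$, where
\[
    \psi=(\tau\phi-\phi)+\Big(\frac{\tau\mu}{\mu}-1\Big)\,\tau(\phi-u).
\]
Since $\tau u-u\in\cF$, this means that $\tau u-u=\Pi\psi$.
By the first bound in \eqref{eq:supbound},
\[
    \norm{\psi}_S\le|t|+K|t|\,\norm{\phi-u}_S\le K|t|\,(1+\norm{\phi}_{L^2(\mu)}).
\]
Translations commute with the ANOVA decomposition.
The second bound in \eqref{eq:supbound} therefore gives
\[
    \norm{\tau u_{[S]}-u_{[S]}}_\infty\le K|t|\,(1+\norm{\phi}_{L^2(\mu)}).
\]
This holds for all $j$ and all $|t|\le1$.
So the weak derivatives of $u_{[S]}$ are bounded by $K(1+\norm{\phi}_{L^2(\mu)})$.
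The lemma follows because $u_{[S]}$ has at most $k$ variables.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}
\label{app:res}

\begin{proof}
The operator $e^{t\Delta}$ is convolution with a Gaussian kernel.
Hence $\norm{\nabla e^{t\Delta}f}_\infty\le K$ and $\norm{\nabla^2e^{t\Delta}f}_\infty\le Kt^{-1/2}$.
Integrating against $e^{-\lambda t}$ shows that $g\in C^2$, with $\norm{\nabla g}_\infty\le K/\lambda$ and $\norm{\nabla^2g}_\infty\le K\lambda^{-1/2}$.
An integration by parts in $t$ gives $\lambda g-\Delta g=f$.

It follows that $h=\Delta g=\lambda g-f$ is $K$-Lipschitz, uniformly in $\lambda$.
Integrating by parts on the torus,
\[
    \norm{h}_4^4=\int h^3\Delta g=-3\int h^2\,\nabla h\cdot\nabla g\le K\norm{h}_4^2\,\norm{\nabla g}_2 .
\]
Thus $\norm{\Delta g}_4^2\le K\norm{\nabla g}_2$.
It remains to apply the Calder\'on--Zygmund inequality $\norm{\nabla^2g}_4\le K\norm{\Delta g}_4$, which holds on a torus of dimension at most $k$ \cite{Gra14}.
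\end{proof}

\subsection{Proof of Lemma~\ref{lem:sums}}
\label{app:sums}

\begin{proof}
Put $\kappa=\KL(\rho\|p)$, $A^2=\sum_j\norm{\phi_j}_2^2$ and $\psi_j=\E_p[\phi_j\mid x_{B_j^c}]$.
Since $\E_p\phi_j=\E_p\psi_j$,
\begin{equation}
\label{eq:split}
    \sum_j(\E_\rho-\E_p)\phi_j=(\E_\rho-\E_p)\sum_j\psi_j+\sum_j\E_\rho[\phi_j-\psi_j].
\end{equation}

\medskip\noindent\textbf{I. The conditional means.}
The function $\psi_j$ depends only on the coordinates in $\cN(B_j)\setminus B_j$.
For such a coordinate $i$, we have
$|\partial_i\,p(x_{B_j}\mid x_{B_j^c})|\le2DLe^{bDL}$ almost everywhere.
Hence $|\partial_i\psi_j|\le K^b\norm{\phi_j}_2$.
Each vertex lies in at most $kDM$ of the sets $\cN(B_j)$, and each of these sets has at most $bkD$ elements.
Therefore
\[
    \Big|\nabla\sum_j\psi_j\Big|^2\le kDM\sum_j\sum_{i\in\cN(B_j)}|\partial_i\psi_j|^2\le K^{2b}MA^2 .
\]
By $\mathrm T_1(\sigma)$, the first term in \eqref{eq:split} is at most $K^b\sqrt M\,A\,\sigma\sqrt\kappa$ in absolute value.

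\medskip\noindent\textbf{II. The conditional fluctuations.}
Say that two indices $j,l$ conflict if $B_l$ meets $\cN(B_j)$.
This relation is symmetric.
Each index conflicts with at most $bkDM$ indices, itself included.
So the indices can be split into at most $bkDM$ classes, none of which contains two distinct conflicting indices.

Fix a class $\mathcal J$ and let $U=\bigcup_{j\in\mathcal J}B_j$.
The sets $B_j$, $j\in\mathcal J$, are disjoint, and no factor meets two of them.
Under $p$, the blocks $x_{B_j}$ are thus conditionally independent given $x_{U^c}$, and $\psi_j=\E_p[\phi_j\mid x_{U^c}]$.
Let $\rho^j$ and $p^j$ be the conditional densities of $x_{B_j}$ given $x_{U^c}$ under $\rho$ and $p$, and put $\kappa_j=\E_\rho\KL(\rho^j\|p^j)$.
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals.
With the chain rule, this gives
\[
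    \sum_{j\in\mathcal J}\kappa_j\le\E_\rho\,\KL\big(\rho(x_U\mid x_{U^c})\,\big\|\,p(x_U\mid x_{U^c})\big)\le\kappa .
\]

By \eqref{eq:energy}, both $\rho^j$ and $p^j$ are at most $K^b$.
Consequently,
\[
    \norm{\rho^j-p^j}_2^2\le4K^b\int\big(\sqrt{\rho^j}-\sqrt{p^j}\big)^2\le4K^b\,\KL(\rho^j\|p^j),
\]
and so
\[
    |\E_\rho[\phi_j-\psi_j]|=\Big|\E_\rho\int\phi_j\,(\rho^j-p^j)\dd x_{B_j}\Big|\le K^b\norm{\phi_j}_2\sqrt{\kappa_j}.
\]
Summing over all classes gives $\sum_j\kappa_j\le bkDM\kappa$.
By the Cauchy--Schwarz inequality, the second term in \eqref{eq:split} is at most $K^b\sqrt M\,A\sqrt\kappa$ in absolute value.
Since $\sigma\ge1$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

Put $V_J=\sum_{j=0}^J2^{j(k-2)}$.
By the choice of $J$,
\begin{equation}
\label{eq:J}
    \frac{V_J}{n}\asymp\varepsilon_n^2,\qquad 2^{-2J(s+1)}+\frac{\log n}{n}\le K\varepsilon_n^2,\qquad 2^{J(s+k/2)}\asymp\sqrt n .
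\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of part \textup{(1)}]
We have $\log(2/\delta)\le K\log(nd)$.
If $n<K_0\log(2/\delta)$, then \eqref{eq:J} gives $\varepsilon_{n,d}\ge c$, and the claim follows from $\W_r^2\le d$.
The same applies if $\varepsilon_{n,d}=1$.
We assume from now on that neither case occurs.

\medskip\noindent\textbf{I. Approximation.}
Let $G$ be a function on $[0,1]^k$ with $\int G=0$ and $\norm{\nabla G}_2\le1$.
Write $G_m$, $m\in\mathbb N_0^k$, for its coefficients in the orthonormal cosine basis, so that $\pi^2\sum_m|m|^2G_m^2\le1$.
The space $\mathcal V_j$ contains the piecewise affine functions.
Two applications of the Poincar\'e inequality on each dyadic cube give $\norm{(I-\mathsf P_j)F}_2\le K4^{-j}\norm{\nabla^2F}_2$ for smooth $F$.
Use this for the part of $G$ with $|m|\le2^j$, and use $\norm{I-\mathsf P_j}_{\rm op}\le1$ for the rest.
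This yields
\begin{equation}
\label{eq:jackson}
    \sum_{j\ge0}4^j\norm{(I-\mathsf P_j)G}_2^2\le K\sum_mG_m^2\sum_{j\ge0}4^j\min\{1,16^{-j}|m|^4\}\le K\sum_m|m|^2G_m^2\le K .
\end{equation}

Fix $B$ with $|B|=k$.
The marginal $p_B$ is a mixture of the conditional densities $p(\cdot\mid x_{B^c})$.
Each of these involves at most $kD$ potentials and has $C^s$ norm at most $K$.
So $\norm{p_B}_{C^s}\le K$, and Taylor's formula gives $\norm{(I-\mathsf P_J)p_B}_2\le K2^{-Js}$.
By \eqref{eq:jackson},
\[
    \int G\,(I-\mathsf P_J)p_B=\int(I-\mathsf P_J)G\cdot(I-\mathsf P_J)p_B\le K2^{-J(s+1)} .
\]
Taking the supremum over $G$ and using \eqref{eq:J}, we get
\begin{equation}
\label{eq:bias}
    \norm{p_B-\mathsf P_Jp_B}_{-1}\le K\varepsilon_n .
\end{equation}

\medskip\noindent\textbf{II. Stochastic error.}
Let $X\sim p$ and $\xi=\mathsf P_J(X_B,\cdot)-1$, and let $\Sigma$ be the covariance of $\xi$ for the norm $\norm{\cdot}_{-1}$.
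The mean of $\xi$ is $\mathsf P_Jp_B-1$.
Every linear functional of norm at most one has the form $h\mapsto\int Gh$ with $G$ as above, and $\int G\xi=(\mathsf P_JG)(X_B)$.
Since $p_B\le K$,
\[
    \norm{\Sigma}_{\rm op}\le K\sup_G\norm{\mathsf P_JG}_2^2\le K\sup_G\norm{G}_2^2\le K .
\]

Set $\mathsf P_{-1}=0$.
The spaces $\mathcal V_j$ are nested, and $\norm{h}_\infty\le K2^{jk/2}\norm{h}_2$ for $h\in\mathcal V_j$.
By the Cauchy--Schwarz inequality and \eqref{eq:jackson},
\[
    \norm{\mathsf P_JG}_\infty\le\sum_{j=0}^J\norm{(\mathsf P_j-\mathsf P_{j-1})G}_\infty
    \le K\sum_{j=0}^J2^{j(k/2-1)}\cdot2^j\norm{(I-\mathsf P_{j-1})G}_2\le KV_J^{1/2}.
\]
Thus $\tr\Sigma\le\E\norm{\xi}_{-1}^2\le KV_J$.
Now combine \eqref{eq:LM}, \eqref{eq:J} and \eqref{eq:bias}, and take a union bound over at most $d^k$ sets.
With probability at least $1-1/n$,
\begin{equation}
\label{eq:event}
    \max_{|B|=k}\norm{\widetilde p^B-p_B}_{-1}\le K\varepsilon_{n,d}.
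\end{equation}

\medskip\noindent\textbf{III. Passage to the joint distribution.}
The true density $p$ is a candidate in the second step of the estimator.
On the event \eqref{eq:event}, the triangle inequality therefore gives $\norm{\widehat q_B-p_B}_{-1}\le K\varepsilon_{n,d}$ for all $B$ of size $k$.

Let $\cC'$ be the union of the factor families of $p$ and $\widehat q$.
It is $(k,2D)$-sparse, it has at most $2Dd$ members, and $p,\widehat q\in\cP(\cC',L)$.
Each $C\in\cC'$ is contained in a set of size $k$.
Taking marginals does not increase $\W_2$, so \eqref{eq:H-1} gives $\W_2(p_C,\widehat q_C)\le K\varepsilon_{n,d}$.
By Theorem~\ref{thm:W2},
\[
    \W_r^2(p,\widehat q)\le K\sigma^4d\,\varepsilon_{n,d}^2\qquad\text{on the event \eqref{eq:event}.}
\]
The complement of this event contributes at most $d/n\le Kd\,\varepsilon_{n,d}^2$ to the expectation.
\end{proof}

\subsection{The lower bound}

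\begin{proof}[Proof of part \textup{(2)}]
We use the methods of Assouad and Fano \cite[Chapter~2]{Tsy09}.
All hypotheses below are products of block densities with values in $[\frac12,\frac32]$, and unused coordinates are uniform.
They satisfy $\mathrm T_2(1)$ by Example~\ref{ex:product}.
For $m$ disjoint blocks $B_1,\dots,B_m$, restricting a coupling to the blocks shows that
\begin{equation}
\label{eq:blocks}
    \W_2^2(p,p')\ge\sum_{l=1}^m\W_2^2(p_{B_l},p'_{B_l}),\qquad
    \W_1(p,p')\ge\frac1{\sqrt m}\sum_{l=1}^m\W_1(p_{B_l},p'_{B_l}).
\end{equation}
Replacing an estimator by the nearest hypothesis at most doubles its error.
It is therefore enough to consider estimators that select a hypothesis.

\medskip\noindent\textbf{I. Unknown potentials.}
Fix a compactly supported orthonormal wavelet basis of $L^2(\R^k)$ of class $C^{\lceil s\rceil+1}$.
Let $(\psi_\nu)_{\nu\in\Lambda_j}$ be the wavelets of level $j$ that are supported in $[0,1]^k$, and write $j(\nu)$ for the level of $\nu$.
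They have mean zero, and there is $j_0\ge0$ such that $|\Lambda_j|\asymp2^{jk}$ for $j\ge j_0$.
We use the standard bounds \cite{Mey92}
\begin{equation}
\label{eq:wavelet}
    \Big\|\sum_{\nu\in\Lambda_j}b_\nu\psi_\nu\Big\|_{C^t}\le K2^{j(t+k/2)}\max_\nu|b_\nu|\quad(t\in\{1,s\}),\qquad
    \Big\|\nabla\sum_\nu b_\nu\psi_\nu\Big\|_2^2\le K\sum_\nu4^{j(\nu)}b_\nu^2 .
\end{equation}
If $r=2$, let $\Lambda$ be the union of the sets $\Lambda_j$ for $j_0\le j\le j_0+J$.
If $r=1$, let $\Lambda=\Lambda_{j_0+J}$.
Take $m=\lfloor d/k\rfloor$ disjoint blocks of size $k$, put $a=c_0n^{-1/2}$, and define
\[
    p^\theta(x)=\prod_{l=1}^m\Big(1+a\sum_{\nu\in\Lambda}\theta_{l\nu}\psi_\nu(x_{B_l})\Big),\qquad\theta\in\{-1,1\}^{[m]\times\Lambda}.
\]
By \eqref{eq:J} and \eqref{eq:wavelet}, each perturbation has $C^s$ norm at most $Kc_0$.
For small $c_0$, the block densities lie in $[\frac12,\frac32]$ and their logarithms have $C^s$ norm at most $L$.
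Hence $p^\theta\in\cM_r(\sigma)$.

If $\theta$ and $\theta'$ differ in one entry, then $\KL(p^\theta\|p^{\theta'})\le\chi^2(p^\theta\|p^{\theta'})\le8a^2$.
The two laws of the whole sample are then within $2c_0\le\frac12$ in total variation.
Under the uniform prior on $\theta$, any estimator therefore gets each sign wrong with probability at least $\frac14$.

Let $r=2$.
On block $l$, use the test function $G=\sum_\nu4^{-j(\nu)}(\theta_{l\nu}-\theta'_{l\nu})\psi_\nu$.
By \eqref{eq:H-1}, \eqref{eq:wavelet} and \eqref{eq:blocks},
\[
    \W_2^2(p^\theta,p^{\theta'})\ge c\,a^2\sum_{l,\nu}4^{-j(\nu)}\mathbf 1_{\theta_{l\nu}\ne\theta'_{l\nu}} .
\]
The Bayes risk is thus at least $c\,m\,a^2V_J\ge c\,d\,\varepsilon_n^2$.

Let $r=1$ and $k\ge3$.
The test function $G=\sum_\nu(\theta_{l\nu}-\theta'_{l\nu})\psi_\nu$ is $K2^{J(1+k/2)}$-Lipschitz.
By \eqref{eq:blocks},
\[
    \W_1(p^\theta,p^{\theta'})\ge c\,m^{-1/2}a\,2^{-J(1+k/2)}\sum_{l,\nu}\mathbf 1_{\theta_{l\nu}\ne\theta'_{l\nu}} .
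\]
The expected $\W_1$ error is thus at least $c\sqrt m\,a\,2^{J(k/2-1)}\ge c\sqrt d\,\varepsilon_n$.
By Jensen's inequality, the squared risk is again at least $c\,d\,\varepsilon_n^2$.

\medskip\noindent\textbf{II. Unknown graph.}
If $d<128$, then $n^{-1}\log d\le K\varepsilon_n^2$, and Step~I suffices.
Otherwise let $m=\lfloor d/2\rfloor\ge64$ and $a^2=c_0\min\{1,n^{-1}\log d\}$.
For a permutation $\tau$ of $[m]$, define
\[
    p^\tau(x)=\prod_{l=1}^m\big(1+a\cos(\pi x_l)\cos(\pi x_{m+\tau(l)})\big).
\]
For small $c_0$, these densities belong to $\cM_r(\sigma)$.

At most $2^m\lfloor m/2\rfloor!$ permutations agree with a given one in more than $m/2$ places.
A greedy selection therefore gives a set of at least
\[
    \frac{m!}{2^m\lfloor m/2\rfloor!}\ge(m/8)^{m/2}\ge m^{m/4}
\]
permutations, any two of which differ in at least $m/2$ places.

Suppose that $\tau(l)\ne\tau'(l)$.
Then the pair $(x_l,x_{m+\tau(l)})$ is uniform under $p^{\tau'}$.
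Testing with $\cos(\pi x_l)\cos(\pi x_{m+\tau(l)})$ shows that its laws under $p^\tau$ and $p^{\tau'}$ are at $\W_1$ distance at least $a/(4\pi)$.
By \eqref{eq:blocks}, distinct selected permutations satisfy
\[
    \W_r(p^\tau,p^{\tau'})\ge\W_1(p^\tau,p^{\tau'})\ge\frac{a\sqrt m}{8\pi}.
\]

The relative entropy of $p^\tau$ with respect to the uniform law is at most $ma^2$.
The mutual information between a uniformly selected $\tau$ and the sample is therefore at most $nma^2\le2c_0m\log m$.
For small $c_0$, Fano's inequality shows that every estimator selects the wrong permutation with probability at least $\frac12$.
The squared risk is then at least $c\,d\min\{1,n^{-1}\log d\}$.
The larger of this bound and the bound of Step~I is at least $c\,d\,\varepsilon_{n,d}^2$.
\end{proof}

\end{document}
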